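# New Classes in Online Label Shift: Optimal Dynamic Regret Without Unbiased Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies learning from an unlabeled stream whose class priors drift and which contains classes absent from training. The existing guarantee, due to Qian et al., is a dynamic regret of $O(V_T^{1/3}T^{2/3}+\sqrt T)$, where $V_T$ is the variation of the priors. Its proof needs exactly unbiased prior estimates, which in general do not exist once a new class is present. We remove this requirement. Given any estimator of the priors with error $O(k^{-\beta})$ on $k$ i.i.d. unlabeled points, where $0<\beta\le 1/2$, our algorithm has dynamic regret $O(V_T^{1/3}T^{2/3}+T^{1-\beta}\ln(e+V_T\sqrt T))$, knowing neither $\beta$ nor $V_T$. The difficulty of identifying the new classes is thus added to the cost of drift and does not multiply it. The earlier bound is the case $\beta=1/2$. For strongly convex risks the regret improves to $\widetilde O(V_T^{2/3}T^{1/3}+T^{1-2\beta})$. Lower bounds valid for every model of the new classes show that the drift term of the first bound is optimal up to a constant, and that the other terms are optimal up to logarithms when the estimator is rate-optimal.**

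***Index Terms*—Dynamic regret, minimax rate, mixture proportion estimation, new class, online label shift.**

## I. Introduction

A deployed classifier often faces two changes at once. Familiar classes become more or less frequent, and unfamiliar ones start to appear. Labels are rarely available at that stage. Qian et al. [1] formalized this as the problem of *New class in Online Label Shift* (N-OLS). For convex losses they stated the dynamic regret bound $O(\max\{V_T^{1/3}T^{2/3},\sqrt T\})$, which is the optimal rate when there are no new classes [3], [4].

That bound rests on Lemma 1 of [1], which treats the estimated priors as exactly unbiased in every round. Without new classes, this follows from an invertible confusion matrix. With a new class of unknown distribution, finding the priors is a problem of mixture proportion estimation (MPE). Such estimators are typically biased, and even the best one may converge more slowly than $k^{-1/2}$. An invertible confusion matrix alone does not even prevent linear regret (Proposition 1).

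One could keep the sliding window of [1] and account for its error. An estimator of rate $k^{-\beta}$ on a window of length $W$ gives the usual bound $TW^{-\beta}+WV_T$. Its minimum is of order $T^{1/(1+\beta)}V_T^{\beta/(1+\beta)}$, which is polynomially worse than $V_T^{1/3}T^{2/3}$ when $\beta<1/2$.

We show that this loss can be avoided. Following the drift of the *unlabeled* distribution is easy. Converting that distribution into class priors is hard, but the conversion is linear and does not change with time. We therefore approximate the current distribution by a signed combination of past ones, and run the estimator on large pools of past data. This gives three results.

- For convex losses, any offline estimator yields the regret $V_T^{1/3}T^{2/3}$ plus a term governed by its error on $T$ points (Theorem 1).
- For strongly convex risks, both terms improve polynomially (Theorem 2).
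- Both terms are necessary in every model of the new classes (Theorem 3). This determines the minimax regret of N-OLS from the minimax rate of MPE, up to logarithms (Corollary 1).

*Organization:* Section II reviews earlier work and Section III sets up the problem. Section IV describes the algorithm, which Section V analyzes. Section VI works out two examples, and Section VII concludes.

## II. Related Work

### A. Data Streams With Changing Distribution

Wu et al. [2] introduced online label shift. Bai et al. [3] obtained dynamic regret $O(V_T^{1/3}T^{2/3})$ with an online ensemble. Baby et al. [4] reduced the problem to online regression of the priors and proved a matching lower bound. Reeve [5] gave per-round guarantees by Lepski's method [6]. All of these have labeled data from every class. Adaptive windows for general drift are studied in [7], [8], and [8] obtains faster rates under strong convexity. In those bounds the complexity of the estimation problem multiplies the drift term.

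### B. Classification With New Class Data

Blanchard et al. [9] and Scott [10] developed identifiability conditions and rates for MPE. Root-$k$ estimation can be impossible even with one known and one new class [11]. Zhang et al. [12] expressed the risk on a new class through unlabeled data. A single shift with a new class is treated by Garg et al. [13] and, under semiparametric or reference-sample assumptions, in [14], [15]. These works do not consider drift.

### C. Discussion With Previous Works

To our knowledge, [1] and its conference version give the only dynamic regret bound for N-OLS. We keep their risk rewriting and their use of an online ensemble, and replace the estimation of the priors.

Several of our tools have precedents. Reproducing a target as a weighted combination of other units is the idea of synthetic control, which Chen [16] linked to online regression. Our ridge analysis uses standard potentials [17], with the regularizer of ridge leverage score sampling [18], [19]. Random subsamples have been compared with i.i.d. samples in total variation [20] and in $\chi^2$ divergence [21]. We need a pointwise comparison, and prove it by the random-order entropy method of Radhakrishnan [22]. Our contribution is the reduction that separates drift from MPE, and the minimax characterization that follows.

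## III. Problem Formulation

There are $K$ known and $\mathsf{nc}\ge1$ new classes, and $M=K+\mathsf{nc}$. Class $y$ has a fixed distribution $P_y$ on $\mathcal X\subseteq\mathbb R^d$. We call $(P_1,\dots,P_M)$ an *instance* and write $D_\mu=\sum_y\mu_yP_y$. The priors $\mu_1,\dots,\mu_T\in\Delta_M$ are arbitrary and fixed in advance, so new classes may arrive successively or together. Let
$$V_T=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_1 .$$

Models lie in a compact convex set $\mathcal W$ of diameter $\Gamma$. The loss $\ell(w;x,y)$ is convex and differentiable in $w$, with gradient norm at most $G$. With $R_t(w)=\sum_y\mu_{t,y}\mathbb E_{P_y}\ell(w;x,y)$ and $w_t^\star\in\arg\min_{\mathcal W}R_t$, the dynamic regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(R_t(w_t)-R_t(w_t^\star)\big).$$

- *Offline initialization.* As in [1], the offline data are taken to be sufficient. The learner can evaluate expected losses and their gradients under $P_1,\dots,P_p$, for some $K\le p\le M$. The classes $y>p$ share one loss $\ell_{\rm new}(w;x)$, which is set to zero if $p=M$.
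- *Online adaptation.* In round $t$ the learner outputs $w_t$ and then sees $n_t\ge1$ independent unlabeled points from $D_{\mu_t}$.

The choice $p=K$ corresponds to the risk estimator (3) of [1], where the task is to flag points as new. The choice $p=M$ is the setting of Lemma 1 of [1], where each new class has its own label and its risk is given. Separate labels without such information can force linear regret (Proposition 1).

Write $\theta(v)=(v_1,\dots,v_p)$ for $v\in\mathbb R^M$, and put $\theta_t=\theta(\mu_t)$ and $\Theta=\theta(\Delta_M)$. Our algorithm takes two components as input.

**An offline estimator.** Let $\mathcal A$ be any map from finite unlabeled samples to $\Theta$. Its error on the instance at hand is measured by
$$\epsilon_k^2=\sup_{\mu\in\Delta_M}\mathbb E_{X\sim D_\mu^{\otimes k}}\|\mathcal A(X)-\theta(\mu)\|_1^2,\qquad \Psi_T=\max_{k\le T}k\epsilon_k^2 .$$

**A feature map.** Let $\phi$ map $\mathcal X$ into a separable Hilbert space, with $\|\phi\|\le1/2$. Put $\Phi v=\sum_yv_y\mathbb E_{P_y}\phi$, and let $\kappa$ be the least constant such that
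$$\|\theta(v)\|_1\le\kappa\|\Phi v\|\quad\text{for all }v\in\mathbb R^M.\tag{1}$$
The constant $\kappa\ge2$ plays the role of the inverse smallest singular value of the confusion matrix.

Finiteness of $\kappa$ is not an extra assumption. Let $\phi$ be half the Gaussian kernel feature map, which is injective on finite signed measures, and suppose $\epsilon_k\to0$. If $\Phi v=0$, then $\sum_yv_yP_y=0$, and hence $\sum_yv_y=0$. Adding a small multiple of $v$ to the uniform prior then leaves $D_\mu$ unchanged, so consistency forces $\theta(v)=0$. Thus $\kappa<\infty$.

The learner does not know $\Phi$, $\kappa$, $\epsilon_k$ or $V_T$. Throughout, $T\ge2$ and $C$ denotes absolute constants.

## IV. Proposed Approach

We describe the method with two points $x_t,x_t'$ per round. Remark 3 covers a single point.

### A. Risk Estimator

Let $c_y(w)=\mathbb E_{P_y}[\ell(w;x,y)-\ell_{\rm new}(w;x)]$ for $y\le p$. As in [1], [12],
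$$R_t(w)=\mathbb E_{D_{\mu_t}}\ell_{\rm new}(w;x)+\sum_{y\le p}\theta_{t,y}c_y(w).$$
Given an estimate $\hat\theta_t\in\Theta$ computed before round $t$, we use the gradient estimate
$$g_t=\nabla\ell_{\rm new}(w_t;x_t)+\sum_{y\le p}\hat\theta_{t,y}\nabla c_y(w_t).\tag{2}$$
It satisfies $\|g_t\|\le3G$ and
$$\big\|\mathbb E[g_t\mid\text{past}]-\nabla R_t(w_t)\big\|\le2G\|\hat\theta_t-\theta_t\|_1.\tag{3}$$

### B. Label Distribution Estimation

Choose $\hat\theta_1$ arbitrarily. The other rounds are divided into epochs $\mathcal T=\{N+1,\dots,\min(2N,T)\}$, where $N=2^q$ and $q=0,1,\dots$. Fix an epoch and a round $t\in\mathcal T$. Steps 1 and 2 use only the points $x_s'$, and Step 3 applies $\mathcal A$ to the points $x_s$.

**Step 1: Forecast the feature mean.** Let $\varphi_s=\phi(x'_s)$, whose mean is $m_s=\Phi\mu_s$. Let $\bar\varphi_{t,j}$ be the average of $\varphi_{t-2^j},\dots,\varphi_{t-1}$. For each $J\in\{0,\dots,q\}$, put
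$$r_j=3\sqrt{(J-j+1)2^{-j}},\qquad 0\le j\le J.$$
Let $\hat\jmath$ be the largest $j\le J$ such that $\|\bar\varphi_{t,j}-\bar\varphi_{t,i}\|\le4r_i$ for all $i<j$, and set $\hat m_t^J=\bar\varphi_{t,\hat\jmath}$. Let $\hat m_t$ be the average of the $\hat m^J_t$ with weights proportional to
$$2^J\exp\Big(-\tfrac12\sum_{s\in\mathcal T,\,s<t}\|\hat m_s^J-\varphi_s\|^2\Big).$$
Center the forecast by setting
$$\tilde z_t=\hat m_t-\frac1N\sum_{s\le N}\varphi_s,\qquad Z_t=\sum_{s\in\mathcal T,\,s\le t}\|\tilde z_s\|^2 .$$
Let $z_t$ be the projection of $\tilde z_t$ onto the ball of radius $(1+Z_t)^2/\sqrt N$ about the origin. Note that $\|z_t\|\le\|\tilde z_t\|\le1$.

**Step 2: Express the present through the past.** Let $S_t=\sum_{s\in\mathcal T,s<t}z_s\otimes z_s$, and let $\tau_t$ be the sum of its eigenvalues other than the $M$ largest. For $s\in\mathcal T$ with $s<t$, define
$$\lambda_t=1+\tau_t/M,\qquad A_t=\lambda_tI+S_t,\qquad a_{t,s}=\langle z_s,A_t^{-1}z_t\rangle.\tag{4}$$

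**Step 3: Evaluate the combination.** For a nonempty set $I$ of past rounds, draw
$$k=\max\{1,\lfloor|I|/(M+1)\rfloor\}$$
indices $s_1,\dots,s_k$ from $I$ uniformly without replacement. Put $\widehat\Sigma(I)=|I|\,\mathcal A(x_{s_1},\dots,x_{s_k})$, and $\widehat\Sigma(\emptyset)=0$. This estimates $\sum_{s\in I}\theta_s$.

Let $I^\pm_{t,b}$ be the set of $s$ such that $\pm a_{t,s}>0$ and the binary digit of $|a_{t,s}|$ at position $2^{-b}$ is one. Define
$$\tilde\theta_t=\Big(1-\sum_sa_{t,s}\Big)\frac{\widehat\Sigma([N])}N+\sum_{b=0}^{2q}2^{-b}\Big(\widehat\Sigma(I^+_{t,b})-\widehat\Sigma(I^-_{t,b})\Big).\tag{5}$$
Finally, let $\hat\theta_t$ be a point of $\Theta$ nearest to $\tilde\theta_t$ in $\ell_1$.

### C. Adaptation via Online Ensemble

We use two published ensembles of gradient descent learners. Their guarantees hold for every sequence of losses, including losses that depend on the current prediction.

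- **Ader** [23]. On linear losses $\langle g_t,\cdot\rangle$ with $\|g_t\|\le G'$, it guarantees, for all $u_1,\dots,u_T\in\mathcal W$,
$$\sum_t\langle g_t,w_t-u_t\rangle\le CG'\sqrt{T\Gamma\Big(\Gamma+\sum_{t\ge2}\|u_t-u_{t-1}\|\Big)}.\tag{6}$$
- **Follow-the-Leading-History (FLH)** [24]. On $\alpha'$-strongly convex losses with gradients bounded by $G'$, its regret against any fixed point on any interval is at most $C(G'^2/\alpha')\ln T$.

**Algorithm 1.** In each round, output the prediction $w_t$ of Ader, compute $\hat\theta_t$, observe the new points, and pass the gradient (2) to Ader. If the risks are $\alpha$-strongly convex, use FLH instead, with the losses
$$h_t(w)=\langle g_t,w\rangle+\tfrac\alpha4\|w-w_t\|^2 .$$

### D. Efficiency Consideration

Each round makes $O(\log T)$ calls to $\mathcal A$. Steps 1 and 2 take polynomial time and need only kernel evaluations. Unlike the method of [1], ours stores the stream.

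## V. Theoretical Results

### A. Theoretical Analysis

Put $\Lambda_T=\ln(e+V_T\sqrt T)$.

**Theorem 1 (Dynamic Regret).** *For every instance, every estimator $\mathcal A$ and every sequence of priors, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le CG\Gamma\Big(\kappa V_T^{1/3}T^{2/3}+\kappa\sqrt{MT}+M\Lambda_T\sqrt{T\Psi_T}\Big).$$
*In particular, if $\epsilon_k=O(k^{-\beta})$ with $0<\beta\le1/2$, the regret is $O(V_T^{1/3}T^{2/3}+T^{1-\beta}\Lambda_T)$.*

*Proof Sketch:* In an epoch of length $N$, Step 1 has total squared error $O(1+N^{1/3}V_T^{2/3})$. The weights of Step 2 reproduce the priors to the same accuracy. Yet their squares have only a logarithmic sum, because all the means lie in one $M$-dimensional space. The error of $\mathcal A$ is multiplied only by the size of these weights.

*Remark 1:* If the priors admit a bounded unbiased estimate from each round, as the analysis in [1] requires, then averaging gives $\Psi_T=O(1)$. Since $\sqrt T\Lambda_T\le C(\sqrt T+V_T^{1/3}T^{2/3})$, Theorem 1 then recovers the rate of [1] for all $V_T$. It gives the same rate for every biased root-$k$ estimator. When $V_T\ge1$, any exponent $\beta>1/3$ is enough.

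**Theorem 2 (Fast Rate).** *If every $R_t$ is $\alpha$-strongly convex, the FLH version of Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le\frac{CG^2}{\alpha}\Big((\kappa^2+\ln^{2/3}T)\,V_T^{2/3}T^{1/3}+(\kappa^2M+M^2\Psi_T\Lambda_T^2)\ln T\Big).$$

For the lower bounds, fix a batch size $n_t=n$ and a *model*, meaning any nonempty set of instances with the same $P_1,\dots,P_K$. Let $\epsilon_k^*$ be the infimum over $\mathcal A$ of the supremum of $\epsilon_k$ over the model.

For a given loss, the minimax regret is the infimum over learners of the largest expected regret over the model and over priors with $V_T\le V$. Let $\mathfrak R(T,V)$ be its supremum over the losses of Section III with $G,\Gamma\le1$. Let $\mathfrak R^{\rm sq}(T,V)$ be its value for the strongly convex loss $\|w-\theta(e_y)\|_2^2$ on $\mathcal W=\Theta$.

**Theorem 3 (Lower Bounds).** *There is $c>0$, depending only on $n$, such that for every model and all $0\le V\le T$,*
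$$\mathfrak R(T,V)\ge\max\Big\{cV^{1/3}T^{2/3},\ \frac{T\epsilon^*_{nTL}}{6p}-1\Big\},$$
$$\mathfrak R^{\rm sq}(T,V)\ge\max\Big\{cV^{2/3}T^{1/3},\ \frac{T(\epsilon^*_{nT})^2}{p}\Big\},$$
*where $L=\lceil8\ln(pT^3)\rceil$.*

The three theorems immediately give the following.

**Corollary 1 (Minimax Rate).** *Suppose $\kappa$ is bounded over the model and $\epsilon_k^*\asymp k^{-\beta}$ with $0<\beta\le1/2$. For large $T$ and all $V\le T$,*
$$V^{1/3}T^{2/3}+\frac{T^{1-\beta}}{\ln^\beta T}\ \lesssim\ \mathfrak R(T,V)\ \lesssim\ V^{1/3}T^{2/3}+T^{1-\beta}\ln T,$$
*and $\mathfrak R^{\rm sq}(T,V)=\widetilde\Theta(V^{2/3}T^{1/3}+T^{1-2\beta})$.*

Thus at $V\asymp1$ the rate $T^{2/3}$ is attainable if $\beta>1/3$ and unattainable if $\beta<1/3$. The next result explains the choices made in Section III.

**Proposition 1.** *(a) If only invertibility of the confusion matrix is assumed, every learner can be forced to have expected regret at least $T/8$ with $V_T=0$.*

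*(b) If two successive new classes have separate labels and unknown risks, every learner can be forced to have expected regret at least $(T-1)/4$ with $V_T\le2$, even when it is told the priors.*

### B. Proof of Theorem 1

Fix an epoch and put $V=\min\{V_T,4N\}$, which bounds the variation up to its last round. Define
$$H=1+N^{1/3}V^{2/3},\qquad d_t=m_t-\frac1N\sum_{s\le N}m_s,\qquad Z=\sum_{t\in\mathcal T}\|\tilde z_t\|^2 .$$
Note that $\|d_t\|\le V$.

**Lemma 1 (Forecast Error).** *We have $\mathbb E\sum_{t\in\mathcal T}\|z_t-d_t\|^2\le CH$ and $\mathbb EZ\le C(1+NV^2)$.*

*Proof:* Fix $J$ and $t$, and let
$$\xi_j=\|\bar\varphi_{t,j}-\mathbb E\bar\varphi_{t,j}\|,\qquad v_{t,j}=\sum_{s=t-2^j+1}^t\|m_s-m_{s-1}\|.$$
Then $\|\bar\varphi_{t,j}-m_t\|\le\xi_j+v_{t,j}$ and $\sum_{t\in\mathcal T}v_{t,j}\le2^jV$.

By Pinelis' inequality [25, Theorem 3.5], an average of $k$ independent centered Hilbert space vectors of norm at most one has norm at least $u$ with probability at most $2e^{-ku^2/2}$. Hence
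$$\mathbb E\xi_j^4\le Cr_j^4,\qquad\Pr(\xi_j>r_j)\le2e^{-4(J-j+1)}.$$
Also $r_{j+1}\le r_j\le2r_{j+1}$. Let $j^*$ be the largest $j\le J$ with $v_{t,j}\le r_j$. It exists because $v_{t,0}\le1$, and by monotonicity $v_{t,j}\le r_j$ for all $j\le j^*$.

If $\hat\jmath\ge j^*$, the error of $\hat m_t^J$ is at most $5r_{j^*}+\xi_{j^*}$. If $\hat\jmath=j<j^*$, the error is at most $r_j+\xi_j$. In that case index $j+1$ failed its test, so $\xi_i+\xi_{j+1}>2r_i$ for some $i\le j$. Hence $\xi_i>r_i$ for some $i\le j+1$, which has probability at most $3e^{-4(J-j)}$. By Cauchy–Schwarz,
$$\mathbb E\|\hat m_t^J-m_t\|^2\le Cr_{j^*}^2+C\sum_{j\le J}r_j^2e^{-2(J-j)}\le Cr_{j^*}^2 .$$
If $j^*=j<J$, then $v_{t,j+1}>r_j/2$, so $r_j^2\le2r_jv_{t,j+1}$. Summing over $t$ gives
$$\sum_t\mathbb E\|\hat m_t^J-m_t\|^2\le C\Big(Nr_J^2+V\sum_{j<J}2^jr_j\Big)\le C\big(N2^{-J}+2^{J/2}V\big).$$

Squared distance is $\frac12$-exp-concave on a ball of diameter one. The exponentially weighted average therefore has regret at most $2\ln(2N/2^J)\le4N2^{-J}$ against forecast $J$ [17, Section 3.3]. Any forecast $f$ determined before round $t$ satisfies
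$$\mathbb E\|f-\varphi_t\|^2=\mathbb E\|f-m_t\|^2+\mathbb E\|\varphi_t-m_t\|^2 .$$
Consequently
$$\sum_t\mathbb E\|\hat m_t-m_t\|^2\le C\min_{0\le J\le q}\big(N2^{-J}+2^{J/2}V\big)\le CH,$$
by taking $2^J$ nearest to $(N/V)^{2/3}$ and using $V\le4N$.

The centering average has variance at most $1/N$. So $\sum_t\mathbb E\|\tilde z_t-d_t\|^2\le CH$, and $\mathbb EZ\le CH+2NV^2\le C(1+NV^2)$.

In rounds where the projection radius is at least $V$, projecting does not increase the distance to $d_t$. The other rounds form an initial segment of the epoch on which $Z_t\le(V\sqrt N)^{1/2}\le H$. There projection moves $\tilde z_t$ by at most $\|\tilde z_t\|$, so the squared displacements sum to at most $H$. ∎

**Lemma 2 (Accurate and Small Weights).** *Let $\mathcal E=\sum_{t\in\mathcal T}\|z_t-d_t\|^2$. The weights (4) always satisfy*
$$\sum_{t\in\mathcal T}\Big\|\sum_sa_{t,s}d_s-d_t\Big\|^2\le2M+4\mathcal E,\qquad\sum_{t\in\mathcal T}\|a_t\|_2^2\le8M\ln(e+Z).$$

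*Proof:* Renumber the epoch as $1,\dots,k$. The tail $\tau_t$ is the minimum of $\sum_{s<t}\operatorname{dist}(z_s,F)^2$ over subspaces $F$ of dimension at most $M$. All $d_t$ lie in the range $E$ of $\Phi$, which is such a subspace. Therefore
$$\tau_t\le\tau_{t+1}\le\tau_t+1,\qquad\tau_{k+1}\le\min\{\mathcal E,Z\}.$$

*Accuracy.* For bounded linear maps $B$ into $E$, let
$$F_t(B)=\lambda_t\|B\|_{\rm HS}^2+\sum_{s<t}\|Bz_s-d_s\|^2 .$$
The minimizer $B_t$ satisfies $B_tz_t=\sum_sa_{t,s}d_s$. Since $A_t\succeq I$ and $\|z_t\|\le1$,
$$F_t(B)=F_t(B_t)+\|(B-B_t)A_t^{1/2}\|^2_{\rm HS}\ge F_t(B_t)+\|(B-B_t)z_t\|^2 .$$
As $\lambda_t$ is nondecreasing, it follows that
$$F_{t+1}(B)\ge F_t(B)+\|Bz_t-d_t\|^2\ge F_t(B_t)+\tfrac12\|B_tz_t-d_t\|^2 .$$
Take $B=B_{t+1}$ and telescope. With $\Pi$ the orthogonal projection onto $E$, we get
$$\tfrac12\sum_t\|B_tz_t-d_t\|^2\le F_{k+1}(\Pi)\le M\lambda_{k+1}+\mathcal E\le M+2\mathcal E .$$

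*Size.* Let $\rho_t=\langle z_t,A_t^{-1}z_t\rangle\le1$. Then
$$\|a_t\|_2^2=\langle z_t,A_t^{-1}S_tA_t^{-1}z_t\rangle\le\rho_t\le2\ln(1+\rho_t).$$
With $f_t(\lambda)=\ln\det(I+S_t/\lambda)$, we have $\ln(1+\rho_t)=f_{t+1}(\lambda_t)-f_t(\lambda_t)$. Let $\sigma_i$ be the eigenvalues of $S_{t+1}$. For $\lambda\ge\lambda_t$,
$$-\lambda f_{t+1}'(\lambda)=\sum_i\frac{\sigma_i}{\sigma_i+\lambda}\le M+\frac{\tau_{t+1}}{\lambda_t}\le2M .$$
Thus $f_{t+1}(\lambda_t)\le f_{t+1}(\lambda_{t+1})+2M\ln(\lambda_{t+1}/\lambda_t)$. Telescoping gives
$$\sum_t\ln(1+\rho_t)\le f_{k+1}(\lambda_{k+1})+2M\ln\lambda_{k+1}\le M+3M\ln(1+Z),$$
which proves the second bound. ∎

The guarantee of $\mathcal A$ concerns i.i.d. data, whereas pooled rounds have different distributions. The next lemma closes this gap.

**Lemma 3 (Subsampling).** *Let $I$ be a fixed set of $m$ rounds with average prior $\bar\mu$. Draw $s_1,\dots,s_k$ from $I$ uniformly without replacement, where $k<m$. Then the law of $(x_{s_1},\dots,x_{s_k})$ is at most*
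$$\exp\Big(\frac{Mk}{m-k}\Big)\,D_{\bar\mu}^{\otimes k}.$$
*Consequently, with $U^2=2e(M+1)\Psi_T$,*
$$\mathbb E\Big\|\widehat\Sigma(I)-\sum_{s\in I}\theta_s\Big\|_1^2\le U^2|I|.\tag{7}$$

*Proof:* Given the hidden labels, the points are independent with the class distributions. So it suffices to compare the laws of the labels.

Fix labels $b_1,\dots,b_k$ with all $\bar\mu_{b_i}>0$; other sequences have probability zero. Define probability vectors on $I$ by $q_y(s)=\mu_{s,y}/(m\bar\mu_y)$. The probability of this label sequence, divided by $\prod_i\bar\mu_{b_i}$, is
$$Q\prod_{i=0}^{k-1}\Big(1-\frac im\Big)^{-1},\qquad Q=\sum_{\pi:[k]\to I\text{ injective}}\ \prod_iq_{b_i}(\pi_i).\tag{8}$$

Assume $Q>0$, and let $\pi$ be a random injection with law $\prod_iq_{b_i}(\pi_i)/Q$. By symmetry, the law of $\pi_i$ depends only on $b_i$; call it $\nu_{b_i}$. Among product measures, the product of the marginals minimizes the divergence, so
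$$-\ln Q=\mathrm{KL}\big(\pi\,\big\|\otimes_iq_{b_i}\big)\ge\mathrm{KL}\big(\pi\,\big\|\otimes_i\nu_{b_i}\big).$$
Apply the chain rule in any order $\prec$ of the coordinates. Since $\pi_i$ avoids the values already revealed, the right side is at least
$$\sum_i\mathbb E\Big[-\ln\Big(1-\sum_{i'\prec i}\nu_{b_i}(\pi_{i'})\Big)\Big].$$
Now order the coordinates by independent uniform times in $[0,1]$. Given that $i$ has time $u$, the inner sum has mean $u\gamma_i$, where $\gamma_i=\sum_{i'\ne i}\langle\nu_{b_i},\nu_{b_{i'}}\rangle$. Two applications of Jensen's inequality give
$$-\ln Q\ge-k\int_0^1\ln(1-u\bar\gamma)\,du,\qquad\bar\gamma=\frac1k\sum_i\gamma_i .$$

Let $k_y$ be the multiplicity of $y$ among the $b_i$, and let $M'\le M$ be the number of labels that occur. Summing over these labels, put $f=\sum_yk_y\nu_y$ and $h=\sum_y\nu_y$, so that $h\le f$. Then
$$k\bar\gamma=\sum_s\Big(f(s)^2-\sum_yk_y\nu_y(s)^2\Big)\ge\sum_sf(s)\big(f(s)-h(s)\big)\ge\sum_s\big(f(s)-h(s)\big)^2\ge\frac{(k-M')^2}{m}.$$
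Hence $\bar\gamma\ge(k-2M)/m$. Also $-\sum_{i<k}\ln(1-i/m)\le-k\int_0^1\ln(1-uk/m)\,du$. The logarithm of the ratio (8) is therefore at most
$$k\int_0^1\ln\frac{1-u(k-2M)/m}{1-uk/m}\,du\le k\int_0^1\frac{2Mu}{m-k}\,du=\frac{Mk}{m-k}.$$

For the $k$ of Step 3, either $k=1$ and the law is exactly $D_{\bar\mu}$, or the ratio is at most $e$. In both cases $k\ge m/(2M+2)$. The left side of (7) is thus at most $em^2\epsilon_k^2\le em^2\Psi_T/k\le U^2m$. ∎

**Lemma 4 (Tracking the Priors).** *In every epoch,*
$$\sum_{t\in\mathcal T}\mathbb E\|\hat\theta_t-\theta_t\|_1^2\le C\Big(\kappa^2N^{1/3}V_T^{2/3}+\kappa^2M+M^2\Psi_T\Lambda_T^2\Big).$$

*Proof:* Projection onto $\Theta$ at most doubles the error, so it suffices to consider $\tilde\theta_t$. Let
$$\bar\theta=\frac1N\sum_{s\le N}\theta_s,\qquad\theta_t^\circ=\bar\theta+\sum_sa_{t,s}(\theta_s-\bar\theta).$$
By linearity and (1), $\|\theta_t^\circ-\theta_t\|_1\le\kappa\|\sum_sa_{t,s}d_s-d_t\|$. Lemmas 1 and 2 then give
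$$\sum_t\mathbb E\|\theta_t^\circ-\theta_t\|_1^2\le C\kappa^2(M+H).\tag{9}$$

Next condition on all the points $x_s'$. This fixes the weights and the sets $I^\pm_{t,b}$, and does not change the law of the points $x_s$. Dropping the digits beyond $2^{-2q}$ in (5) costs at most $1/N$. Moreover, $|1-\sum_sa_{t,s}|\le1+\sqrt N\|a_t\|_2$. By (7) and Minkowski's inequality, the conditional root mean square of $\|\tilde\theta_t-\theta_t^\circ\|_1$ is at most
$$\frac1N+U\Big(\frac1{\sqrt N}+\|a_t\|_2+\sum_{b,\pm}2^{-b}\sqrt{|I^\pm_{t,b}|}\Big).$$

The digits $b>q$ contribute at most $2/\sqrt N$ to the last sum. Because $|a_{t,s}|\le\|z_s\|\|z_t\|\le(1+Z)^4/N$, at most $1+4\log_2(1+Z)$ digits $b\le q$ have nonempty sets. Since $\sum_{b,\pm}4^{-b}|I^\pm_{t,b}|\le\|a_t\|_2^2$, Cauchy–Schwarz bounds their contribution by $C\sqrt{\ln(e+Z)}\,\|a_t\|_2$.

Squaring, summing over $t$ and applying Lemma 2, we obtain
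$$\sum_t\mathbb E\|\tilde\theta_t-\theta_t^\circ\|_1^2\le C+CU^2M\,\mathbb E\ln^2(e+Z)\le C+CM^2\Psi_T\Lambda_T^2 .$$
The last step uses concavity of $\ln^2(e+z)$ on $z\ge0$ and Lemma 1. Together with (9), this proves the lemma. ∎

*Proof of Theorem 1:* Apply Cauchy–Schwarz to Lemma 4 and sum over the dyadic values of $N$:
$$\sum_{t\le T}\mathbb E\|\hat\theta_t-\theta_t\|_1\le C\Big(\kappa V_T^{1/3}T^{2/3}+\kappa\sqrt{MT}+M\Lambda_T\sqrt{T\Psi_T}\Big).\tag{10}$$
For any rounds $s$ and $t$, optimality of $w_s^\star$ gives
$$R_t(w_s^\star)-R_t(w_t^\star)\le(R_t-R_s)(w_s^\star)-(R_t-R_s)(w_t^\star)\le G\|\mu_t-\mu_s\|_1\|w_s^\star-w_t^\star\|.\tag{11}$$

Following [3], [26], cut the horizon into blocks of length $\Delta=\min\{T,\lceil(T/V_T)^{2/3}\rceil\}$. Let $u_t$ be the minimizer for the first round of the block containing $t$. By (11),
$$\sum_t\big(R_t(u_t)-R_t(w_t^\star)\big)\le G\Gamma\Delta V_T .$$
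The sequence $u_t$ is deterministic and has path length at most $\Gamma T/\Delta$. Convexity, (3) and (6) give
$$\mathbb E\sum_t\big(R_t(w_t)-R_t(u_t)\big)\le\frac{CG\Gamma T}{\sqrt\Delta}+2G\Gamma\sum_t\mathbb E\|\hat\theta_t-\theta_t\|_1 .$$
Since $V_T\le2T$, we have $\Delta V_T+T/\sqrt\Delta\le C(V_T^{1/3}T^{2/3}+\sqrt T)$. Substituting (10) completes the proof. ∎

*Remark 2 (Other losses):* The bound on $\tilde\theta_t$ in Lemma 4 uses only that $\theta$ is a linear map into a normed space, satisfying (1) and $\|\theta(e_y)\|\le1$. In particular, $\theta(\mu)$ may be the whole risk function under the supremum norm. Minimizing $\tilde\theta_t$ then has excess risk at most $2\|\tilde\theta_t-R_t\|_\infty$. So the right side of (10) also bounds the regret for nonconvex losses in $[0,1]$ with separate new labels, with $\mathcal A$, $\epsilon_k$ and $\kappa$ now referring to the risk function.

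*Remark 3 (One point per round):* Pair consecutive rounds, take $x'$ from the odd round and $x$ from the even one, and use each estimate in both rounds of its pair. Lemma 1 then forecasts the centered means of the odd rounds. Within an epoch, their squared distances to those of the even rounds sum to at most $C\min\{V_T,N\}\le CN^{1/3}V_T^{2/3}$. The same holds for the priors. Lemma 4 therefore changes only in its constant.

### C. Proof of Theorem 2

Strong convexity and bounded gradients imply $\alpha\Gamma\le2G$. So $h_t$ is $\alpha/2$-strongly convex with gradients bounded by $4G$. For a fixed $u\in\mathcal W$, strong convexity, (3) and Young's inequality give
$$\mathbb E[R_t(w_t)-R_t(u)]\le\mathbb E[h_t(w_t)-h_t(u)]+\frac{4G^2}\alpha\mathbb E\|\hat\theta_t-\theta_t\|_1^2 .$$
Strong convexity and (11) also give
$$R_t(w_s^\star)-R_t(w_t^\star)\le2G^2\|\mu_t-\mu_s\|_1^2/\alpha .$$

Partition $[T]$ greedily into maximal intervals $I$ with $|I|v_I^2\le\ln T$, where $v_I$ is the variation inside $I$. Every interval but the last violates this condition when extended by one round. The extended intervals have total length at most $2T$ and total variation at most $V_T$. By Hölder's inequality, there are at most $1+(2TV_T^2/\ln T)^{1/3}$ intervals.

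On each interval, take $u$ to be the minimizer for its first round. By the FLH guarantee and the two displays, the interval costs at most $C(G^2/\alpha)\ln T$ plus its estimation errors. Summing Lemma 4 over the $O(\ln T)$ epochs bounds those errors. ∎

### D. Proof of Theorem 3

All losses below depend only on $w$ and $y$, so the class-wise risks reveal nothing about the instance.

*Drift terms.* We use the block construction of [26]. Let $\Delta=\min\{T,\lceil(T/V)^{2/3}\rceil\}$ and $\delta=1/(16\sqrt{n\Delta})$. On each full block of length $\Delta$, give class 1 the prior $1/2\pm\delta$ with an independent uniform sign, and give class $K+1$ the remainder. Leftover rounds keep the last prior. The full blocks cover at least $T/2$ rounds. The variation is zero if $\Delta=T$, and is at most $4\delta T/\Delta\le V$ otherwise.

Even with labels revealed, the two laws of a block have divergence at most $17n\Delta\delta^2$. Their total variation distance is thus at most $1/2$.

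For the loss $w(1/2-\mathbb 1\{y=1\})$ on $[0,1]$, the excess risks of any $w$ under the two signs sum to $\delta$. For the squared loss they sum to at least $2\delta^2$. Each round of a full block therefore costs at least $\delta/4$ in expectation in the first case, and $\delta^2/2$ in the second. As $\Delta\le2(T/V)^{2/3}$, both drift terms follow.

*Estimation term, squared loss.* Run a learner on $nT$ i.i.d. points from $D_\mu$ and output $\bar w=T^{-1}\sum_tw_t$. The excess risk of $w$ is $\|w-\theta(\mu)\|_2^2$. By Jensen's inequality, $\mathbb E\|\bar w-\theta(\mu)\|_1^2\le p\,\mathbb E[\mathrm{Reg}_T]/T$.

*Estimation term, convex losses.* Take any $r>\max\{\mathfrak R(T,0),1\}/T$. For each $j\le p$ and each $u\in\{r,2r,\dots\}\cap[0,1]$, consider the loss $w(u-\mathbb 1\{y=j\})$ on $[0,1]$. Some learner has regret at most $rT$ on it for all constant priors.

Run that learner on $nT$ points, and declare "$\mu_j>u$" with probability $\bar w$. The error probability of this test, multiplied by $|\mu_j-u|$, equals $\mathbb E[\mathrm{Reg}_T]/T$. The error probability is therefore at most $1/4$ whenever $|\mu_j-u|\ge4r$.

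Take a majority over $L$ independent samples, reusing the samples for all pairs $(j,u)$. There are at most $pT$ pairs. By Hoeffding's inequality, all tests with $|\mu_j-u|\ge4r$ are correct except with probability $pTe^{-L/8}\le T^{-2}$.

Estimate $\mu_j$ by the largest $u$ declared to be below it, or by zero if there is none. When those tests are correct, each coordinate has error at most $5r$. If some point of $\Theta$ is within $5r$ of this estimate in every coordinate, consider the set of all such points, which then contains $\theta(\mu)$. To obtain an estimate in $\Theta$ without increasing the $\ell_1$ error, proceed as follows. If the coordinates sum to more than one, decrease them toward the lower ends of their confidence intervals in $[0,1]$, by a common fraction, until the sum is one. If $p=M$ and they sum to less than one, increase them in the same way toward the upper ends.

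To check the error, let $[l_j,h_j]$ be these intervals, and first replace the estimate by their midpoints. The adjusted point is then $l+\zeta(h-l)$ for some $\zeta\in[0,1]$, and $W=\sum_j(h_j-l_j)\le10pr$. Write $\theta_j(\mu)=l_j+\zeta_j(h_j-l_j)$, and let $\bar\zeta$ be the average of the $\zeta_j$ weighted by the interval lengths. Since $|\zeta-\zeta_j|\le\zeta+\zeta_j(1-2\zeta)$, the error is at most $W(\zeta+\bar\zeta(1-2\zeta))$. Either $\zeta=1/2$, or $\bar\zeta\le\zeta<1/2$, or $\bar\zeta=\zeta$. In each case the error is at most $W/2\le5pr$. If the adjustment is impossible, output any point of $\Theta$.

The error never exceeds $p$, so $\epsilon^*_{nTL}\le5pr+p/T\le6pr$. Letting $r$ decrease to its lower limit finishes the proof. ∎

### E. Proof of Proposition 1

Let $\mathcal X=\{1,2,3\}$ and $\mathcal W=[0,1]$, and write $\delta_x$ for a point mass.

(a) Take $K=2$, $P_1=\delta_1$ and $P_2=\delta_2$, so the natural classifier has identity confusion matrix. Consider two environments:

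- $P_3=\delta_3$ with $\mu=(\frac34,0,\frac14)$;
- $P_3=\frac23\delta_1+\frac13\delta_3$ with $\mu=(\frac14,0,\frac34)$.

They generate the same observations. For the loss $w(1/2-\mathbb 1\{y=1\})$, their excess risks sum to $1/4$ at every $w$. One of them therefore has regret at least $T/8$.

(b) Take $K=1$ and $P_1=\delta_1$, and let $(P_2,P_3)$ be $(\delta_2,\delta_3)$ or $(\delta_3,\delta_2)$. Let $\mu_1=(1-\frac1{2n_1},\frac1{2n_1},0)$ and $\mu_t=(0,\frac12,\frac12)$ afterwards. The loss is $1-w$ if $x=y$ and $w$ otherwise.

With probability at least $1/2$, round 1 contains no point of class 2. On that event the two environments generate the same observations, and their excess risks sum to one in each later round. ∎

## VI. Examples

In both examples $p=K$, and the distributions of the known classes are given.

### A. Anchor Sets at Unknown Locations

Suppose each known class $y$ has a set $A_y$ with $P_y(A_y)\ge\gamma$ that is null for every other class, as in the strong positivity condition of [13]. The sets are unknown but lie in a known family $\mathcal C$ of VC dimension $D\ge1$. As in [9], [10],
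$$\mu_y=\min\{D_\mu(A)/P_y(A):A\in\mathcal C,\ P_y(A)\ge\gamma\}.$$
Substituting the empirical measure and projecting onto $\Theta$ gives a generally biased estimator. By the uniform deviation bound for VC classes, $\epsilon_k\le CK\gamma^{-1}\sqrt{D/k}$. Theorem 1 bounds the regret by $CG\Gamma$ times
$$\kappa V_T^{1/3}T^{2/3}+\kappa\sqrt{MT}+MK\gamma^{-1}\sqrt{DT}\,\Lambda_T .$$
The cost $\sqrt D/\gamma$ of finding the anchors does not multiply the drift term.

### B. A New Class That Overlaps the Known Class

Let $K=\mathsf{nc}=1$ and let $P_1$ be uniform on $[0,1]$. For a fixed $s>0$, the model contains all $P_2$ with $P_2([0,h])\le2h^{1+s}$ for every $h\in[0,1]$. This is a familiar type of model in multiple testing [11], [27]. We check by standard arguments that Corollary 1 applies with $\beta=s/(2s+1)$.

*Bounded $\kappa$.* Take $h_0=4^{-1/s}$ and $\phi=\frac12(\mathbb 1\{x\le h_0\},\mathbb 1\{x>h_0\})$. Then $\det\Phi\ge h_0/8$ throughout the model.

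*Upper bound on $\epsilon_k^*$.* The empirical mass of $[0,h]$ divided by $h$, which is Storey's estimator [27], has bias at most $2h^s$ and variance at most $3/(kh)$. Choose $h=k^{-1/(2s+1)}$ and clip to $[0,1]$.

*Lower bound on $\epsilon_k^*$.* Let $f(x)=(1+s)x^s$. For small $\delta$, put $\eta=\int(\delta-f)_+\le\delta^{1+1/s}$. Compare two cases:

- the new class has density $f$, and $\mu_1=1/2$;
- the new class has density $(f-\delta)_+/(1-\delta+\eta)$, and $\mu_1=(1+\delta-\eta)/2$.

Both lie in the model, and the priors differ by at least $\delta/4$. The mixture densities differ by $((\delta-f)_+-\eta)/2$, and the first is at least $1/2$. Their $\chi^2$ divergence is thus at most $\delta^{2+1/s}/2$. Le Cam's two-point method with $\delta\asymp k^{-\beta}$ gives $\epsilon_k^*\gtrsim k^{-\beta}$.

In particular, this model has no bounded unbiased estimator, so the analysis of [1] does not apply. The table compares the sliding-window bound of Section I with the minimax regret, which Algorithm 1 attains up to a constant in both cases.

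| Model and drift | Sliding-window bound | Minimax regret |
|---|---|---|
| $s=2$, $V_T\asymp1$ | $T^{5/7}$ | $T^{2/3}$ |
| $s=1$, $V_T\asymp\sqrt T$ | $T^{7/8}$ | $T^{5/6}$ |

## VII. Conclusion

The dynamic regret of N-OLS is the regret of online label shift without new classes, plus the cost of one offline estimation problem. The rate $V_T^{1/3}T^{2/3}$ therefore needs neither unbiased nor root-$k$ estimates of the priors, and it improves under strong convexity. We have not determined the exact logarithmic factors or the optimal dependence on $\kappa$ and $M$. Whether the same guarantees are possible with small memory also remains open.

## References

[1] Y.-Y. Qian, Y. Bai, Z.-Y. Zhang, P. Zhao, and Z.-H. Zhou, "Handling new class in online label shift," *IEEE Trans. Knowl. Data Eng.*, 2025.

[2] R. Wu, C. Guo, Y. Su, and K. Q. Weinberger, "Online adaptation to label distribution shift," *NeurIPS*, 2021.

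[3] Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama, and Z.-H. Zhou, "Adapting to online label shift with provable guarantees," *NeurIPS*, 2022.

[4] D. Baby, S. Garg, T.-C. Yen, S. Balakrishnan, Z. C. Lipton, and Y.-X. Wang, "Online label shift: Optimal dynamic regret meets practical algorithms," *NeurIPS*, 2023.

[5] H. W. J. Reeve, "An adaptive transfer learning perspective on classification in non-stationary environments," arXiv:2405.18091, 2024.

[6] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, 1991.

[7] A. Mazzetto and E. Upfal, "An adaptive algorithm for learning with unknown distribution drift," *NeurIPS*, 2023.

[8] C. Huang and K. Wang, "A stability principle for learning under non-stationarity," arXiv:2310.18304, 2023.

[9] G. Blanchard, G. Lee, and C. Scott, "Semi-supervised novelty detection," *J. Mach. Learn. Res.*, 2010.

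[10] C. Scott, "A rate of convergence for mixture proportion estimation, with application to learning from noisy labels," *AISTATS*, 2015.

[11] V. H. Nguyen and C. Matias, "On efficient estimators of the proportion of true null hypotheses in a multiple testing setup," arXiv:1205.4097, 2012.

[12] Y.-J. Zhang, P. Zhao, L. Ma, and Z.-H. Zhou, "An unbiased risk estimator for learning with augmented classes," *NeurIPS*, 2020.

[13] S. Garg, S. Balakrishnan, and Z. C. Lipton, "Domain adaptation under open set label shift," *NeurIPS*, 2022.

[14] S. Liu, Y. Liu, Q. Tian, P. Li, and J. Qin, "Semiparametric learning from open-set label shift data," arXiv:2509.14522, 2025.

[15] J. Hu, D. P. Mandic, and J. A. Barria, "A Bayesian approach to reference open-set label shift estimation with dynamic adaptation," arXiv:2612.01484, 2026.

[16] J. Chen, "Synthetic control as online linear regression," *Econometrica*, 2023.

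[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[18] M. B. Cohen, C. Musco, and C. Musco, "Input sparsity time low-rank approximation via ridge leverage score sampling," *SODA*, 2017.

[19] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou, "Near optimal linear algebra in the online and sliding window models," *FOCS*, 2020.

[20] P. Diaconis and D. Freedman, "Finite exchangeable sequences," *Ann. Probab.*, 1980.

[21] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[22] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, 1997.

[23] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

[24] E. Hazan and C. Seshadhri, "Efficient learning algorithms for changing environments," *ICML*, 2009.

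[25] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[26] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, 2015.

[27] J. D. Storey, "A direct approach to false discovery rates," *J. Roy. Statist. Soc. B*, 2002.
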